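# How many sources can a random linear array locate? A sharp threshold for direction-of-arrival estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—A random linear array places $M$ antennas independently and uniformly in an aperture of $N$ half-wavelengths. We determine how many sources it can locate from one noisy snapshot when $M=N^{\nu+o(1)}$, $0<\nu<1$, and the array signal-to-noise ratio $\gamma$ of a source grows as a fixed positive power of $N/M$. The $K$ sources are independent, with uniformly distributed direction cosines. Their complex amplitudes have a density on an annulus that is bounded above and below. No grid or minimum separation is imposed. The threshold is $M/K=3/2+\log(N/M)/\log\gamma$. Above it, an exhaustive search locates all but a vanishing fraction of the sources to within a vanishing fraction of a beamwidth. Below it, every estimator misses almost all of them. For sources on the grid, $3/2$ is replaced by $1$.**

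## I. Introduction

Thinning an antenna array removes most of its elements while keeping its beamwidth. The basic design question in direction-of-arrival (DOA) estimation is how many elements must remain. Weng and Wang [1] posed it for a random linear array and $K$ sources on an $N$-point grid. For amplitudes of constant order, they state that order $K\log(N-K)$ antennas suffice, while their necessary condition is essentially $M\ge K$.

Without noise, the answer comes from counting parameters, since a source has three real parameters and an antenna supplies two. Wax and Ziskind [2] proved generic identifiability for $K<2M/3$ on arrays in which any $M$ steering vectors are independent. Forward/backward smoothing attains this ratio on a uniform array [3].

The standard guarantees for random arrays need logarithmically many antennas per source: order $K\log N$ on the grid [4], and order $K\log K\log N$ for separated off-grid sources with random phases [5]. Recent work gives a linear guarantee for random on-grid supports when $M$ is proportional to $N$ [6], and interpolates signals without separation from order $K^2$ samples, up to logarithms [7]. Information-theoretic limits with sharp constants have been developed mainly for matrices with independent entries [8], [9], [10]. A random array has only one random number per row, so those arguments do not apply directly.

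In this paper we find the sharp threshold for the random array, under the assumptions of Section II. It occurs at

$$M\log\gamma=K\Big(\log\frac NM+\frac32\log\gamma\Big). \tag{1}$$

The left side is the capacity of $M$ antennas. The right side is the information needed to describe $K$ sources down to the noise level. Thus the noiseless limit $2M/3$ is approached at polynomial signal-to-noise ratio (SNR), and (1) gives the price of the aperture. For example, with constant amplitudes and noise and $K=N^\nu$, the threshold is $(1/\nu+1/2)K$ antennas off the grid and $K/\nu$ on it.

Our criterion is the recovery of almost all sources of a random scene. This is weaker than the exact recovery sought in [1], [4], [5], and our estimator is not efficient.

The main new step concerns the Hessian of the log-density of the observation. If the antennas do not work at capacity, the log-density is curved on average. It then has nearly the same curvature along almost every steering vector. Along the steering vector of a true source, however, the curvature must average out, because the amplitude can be moved without being noticed. This produces a short list containing almost all sources.

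We pass from the list to a unique answer by comparing tangent spaces, a quantitative version of the identifiability criterion of Chiantini and Ciliberto [11]. The converse follows from achievability by an area argument, as in [12], [13].

Section II formulates the problem. Section III proves the necessary condition, using one lemma established at the end of Section IV. Section IV proves the sufficient condition, and Section V concludes.

## II. Problem Formulation

The $m$th antenna lies $Nt_m$ half-wavelengths from the origin, where $t_1,\dots,t_M$ are independent and uniform on $[0,1]$. A source at angle $\alpha$ has *direction* $\omega=N(1+\cos\alpha)/2$. The intervals $[n,n+1)$, $0\le n<N$, are called *cells*. A cell is one beamwidth.

Write $e(x)=e^{j2\pi x}$ and $\mathbf a(\omega)=M^{-1/2}(e(t_m\omega))_{m\le M}$. After removing a known phase at each antenna and dividing by $\sqrt M$, the snapshot is

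$$\mathbf y=F(X)+\eta\mathbf z,\qquad F(X)=\sum_{k=1}^K\theta_k\mathbf a(\omega_k),\qquad \mathbf z\sim\mathcal{CN}(0,\mathbf I). \tag{2}$$

Here $\eta^{-2}=\gamma=M/\sigma^2$, and $\sigma^2$ is the noise variance at one antenna. The *scene* $X$ lists the parameters $X_k=(\log|\theta_k|,\arg\theta_k,\omega_k)$.

The array, amplitudes, directions and noise are all independent. The amplitudes have a fixed density supported on $0<\theta_{\min}\le|\theta|\le\theta_{\max}$, where it is bounded above and below by positive constants. Let $q$ be the number of continuous parameters of a source. We treat two models together:

- *Off the grid* ($q=3$): each $\omega_k$ is uniform on $[0,N)$.
- *On the grid* ($q=2$): each $\omega_k$ is uniform on $\{0,\dots,N-1\}$.

The receiver knows the array, $K$, $\gamma$ and the model. Put $R=N/M$ and $L=\lceil\log N\rceil$. Throughout, $N\to\infty$ and

$$\frac{\log M}{\log N}\to\nu\in(0,1),\qquad \frac KM\to\kappa\in(0,\infty),\qquad \frac{\log\gamma}{\log R}\to\beta\in(0,\infty). \tag{3}$$

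The critical load is

$$\kappa^*=\Big(\frac q2+\frac1\beta\Big)^{-1}. \tag{4}$$

We identify $\mathbb C^M$ with $\mathbb R^{2M}$ and set $\langle u,v\rangle=\operatorname{Re}u^*v$. Transposes, traces and dimensions are taken over $\mathbb R$. Positive constants $c,C$ may change from line to line and may depend on any fixed parameter. Note that $L^{O(K)}=R^{o(K)}$.

## III. Necessary Condition

We use a standard form of Fano's inequality, which follows from data processing for the indicator of an event.

**Lemma III.1.** *Suppose an event has probability $\pi$ under the joint law of $(U,V)$, and at most $p_0$ under the product of the marginals. Then $I(U;V)\ge\pi\log(1/p_0)-\log2$.*

Let $I_K=I(X;\mathbf y,\mathbf t)$ be the mutual information with $K$ sources. The next lemma is proved in Section IV, which does not use Theorem III.1.

**Lemma III.2.** *If $\kappa<\kappa^*$, then $I_K\ge(1-o(1))K(1+q\beta/2)\log R$.*

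**Theorem III.1.** *Assume (3) with $\kappa>\kappa^*$, and fix $\vartheta<1$. For every rule that selects at most $KR^\vartheta$ cells from $(\mathbf y,\mathbf t)$, the expected fraction of sources in the selected cells tends to zero.*

*Proof:* Let $i_k$ be the information that $(\mathbf y,\mathbf t)$ carries about one specified source when $k$ sources are present. The chain rule gives $I_k=i_k+I_{k-1}$. Adding an independent source degrades the observation, so $i_k$ is nonincreasing. The Gaussian entropy bound gives

$$I_K\le M\log(1+\gamma K\theta_{\max}^2/M)=(\beta+o(1))M\log R.$$

Fix $0<\kappa_0<\kappa^*$ and put $K_0=\lfloor\kappa_0M\rfloor$. By Lemma III.2,

$$i_K\le\frac{I_K-I_{K_0}}{K-K_0}\le\Big(\frac{\beta-\kappa_0(1+q\beta/2)}{\kappa-\kappa_0}+o(1)\Big)\log R.$$

Letting $\kappa_0\uparrow\kappa^*$ shows that $i_K=o(\log R)$. An independent direction lies in the selected cells with probability at most $CR^{\vartheta-1}$. By Lemma III.1, a true direction lies there with probability $o(1)$. ■

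Hence, given any $K$ estimated directions, almost every source is more than $R^\vartheta$ beamwidths away from all of them.

## IV. Sufficient Condition

In this section $\kappa<\kappa^*$, so that $q\kappa<2$. Let $A(X)=[\mathbf a(\omega_1),\dots,\mathbf a(\omega_K)]$. We call a scene *regular* if no cell contains more than $L$ sources and

$$\sum_{k\ne l}(1+|\omega_k-\omega_l|)^{-2}\le KR^{-1/2},\qquad \|A(X)\|\le L^2. \tag{5}$$

The estimator returns any regular scene $\hat X$ with $\|\mathbf y-F(\hat X)\|\le\eta\sqrt{2M}$.

**Theorem IV.1.** *Assume (3) with $\kappa<\kappa^*$, and fix $\varepsilon\in(0,1/4)$. With probability $1-o(1)$, the estimate exists and, after relabeling, $|\hat\omega_k-\omega_k|\le2\varepsilon$ for all but $2\varepsilon K$ indices.*

Two scenes that match in this way will be called *close*. We need the following consequence of Bousquet's form of Talagrand's inequality [14].

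**Lemma IV.1.** *Let $\xi_m$ be independent Euclidean vectors with $\|\xi_m\|\le U$. Put $\mu^2=\sum\mathbb E\|\xi_m\|^2$ and $V=\sup_{\|x\|=1}\sum\mathbb E\langle x,\xi_m\rangle^2$. With probability at least $1-e^{-u}$,*

$$\Big\|\sum(\xi_m-\mathbb E\xi_m)\Big\|\le\mu+C\sqrt{u(V+U\mu)}+CUu.$$

We first show that, for all matrices $Q$ of moderate size simultaneously, few steering vectors behave atypically.

**Lemma IV.2.** *With probability $1-o(1)$, the array has the following properties.*

*(a) Any $n$ vectors $v_i=e^{j\phi_i}\mathbf a(\omega_i)$ with directions in distinct cells satisfy*

$$\sum_{i,l}\big(2M\langle v_i,v_l\rangle^2-1\big)\le CMn+n^2L^{-20}.$$

*(b) Let $Q$ be real symmetric, with $\|Q\|_F^2\le\tau^2L^{20}M$ for some $\tau>0$. The directions $\omega$ for which some $v=e^{j\phi}\mathbf a(\omega)$ has $|\langle v,Qv\rangle-\operatorname{tr}Q/(2M)|>\tau$ meet at most $C\|Q\|_F^2/\tau^2$ cells.*

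*(c) If $\omega$ is uniform on the integers in $[0,N)$, or on the multiples of $1/L$ there, then $\mathbb E\langle\mathbf a(\omega),x\rangle^2\le C\|x\|^2/M$ for all $x$.*

*Proof:* (a) Denote the summand by $\psi_{il}$. Hoeffding's inequality on a grid of spacing $1/N$ shows that, with probability $1-o(1)$,

$$\Big|\frac1M\sum_m e(t_mh)\Big|\le\frac C{1+|h|}+C\sqrt{L/M}\qquad(|h|\le N).$$

Put $H=M^{3/4}$. The pairs with $|\omega_i-\omega_l|<H$ contribute at most $C(M+LH)n\le CMn$. Each remaining pair, which we call far, has $|\psi_{il}|\le CL$. This proves (a) when $n<M^{9/10}$.

Suppose now that $n\ge M^{9/10}$ and that the far pairs contribute more than $n^2L^{-20}$. Draw $k=L^{42}$ indices independently and uniformly. Call the resulting tuple *spread* if its $k(k-1)$ ordered differences of directions, together with zero, are pairwise at least $H$ apart.

Each of these conditions involves a nonzero linear form with integer coefficients. Conditioning on all but one variable shows that the tuple fails to be spread with probability at most $Ck^4H/n=o(L^{-21})$. So some spread tuple has mean value of $\psi$ over its pairs greater than $L^{-20}/2$. Round its phases and directions to multiples of $N^{-2}$. The mean remains above $L^{-20}/3$, and the separations remain above $H/2$. There are at most $N^{6k}$ rounded tuples.

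Fix such a tuple, independently of the array, and let $n'=\binom k2$. Define $\xi_m\in\mathbb R^{n'}$ to have entries

$$\sqrt2\cos\big(2\pi t_m(\omega_a-\omega_b)+\phi_a-\phi_b\big),\qquad a<b.$$

The mean of $\psi$ equals $\|\sum\xi_m\|^2/(Mn')-1$. The entries of $\mathbb E\xi_m$ and of $\mathbb E\xi_m\xi_m^T-\mathbf I$ are $O(1/H)$. Apply Lemma IV.1 with $U=\sqrt{2n'}$, $V\le2M$ and $u=7kL$. It gives

$$\Big\|\sum\xi_m\Big\|\le(1+CL^{-41/2})\sqrt{Mn'}$$

except with probability $e^{-7kL}$. A union bound excludes all the rounded tuples.

(b) Choose $n$ offending vectors in distinct cells whose deviations have the same sign. Put $E=\sum_i(v_iv_i^T-\mathbf I/(2M))$. Then $2M\|E\|_F^2$ is the sum in (a), so

$$\tau^2n^2\le\|Q\|_F^2\|E\|_F^2\le C\|Q\|_F^2\,n+\tau^2n^2/2.$$

Rearranging proves (b).

(c) Since $\nu<1$, with probability $1-o(1)$ every arc of length $1/N$ modulo $1$ contains at most $C$ of the $t_m$. Split them into $C$ sets that are $1/N$-separated. On each set, the large sieve [15] gives $\sum_{0\le n<N}|\sum_m x_me(t_mn)|^2\le2N\|x\|^2$. A fractional offset in $\omega$ only changes the phases of the $x_m$. ■

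We next study the real $2M\times qK$ Jacobian $J(X)$ of $F$. Put $\ell_t(h)=h_1+j(h_2+2\pi th_3)$, omitting $h_3$ when $q=2$. Then

$$(Jx)_m=M^{-1/2}\Phi(t_m)x,\qquad \Phi(t)x=\sum_k\theta_ke(t\omega_k)\ell_t(x_k).$$

Expanding the exponential gives $\|A(\tilde X)-A(X)\|\le(e^{2\pi r}-1)\|A(X)\|$ whenever $\|\tilde X-X\|_\infty\le r$. For regular $X$ and $r\le1$, it follows that

$$\|J(\tilde X)\|\le CL^2,\qquad \|J(\tilde X)-J(X)\|\le CrL^2. \tag{6}$$

Let $T(X)$ be the span of the left singular vectors of $J(X)$ with singular values at least $1/L$.

A source is *crowded* if another source lies within $2L^7$ of it. By (5), a regular scene has at most $CL^{14}KR^{-1/2}$ crowded sources. A direction is *remote* from $X$ if it is at least $\varepsilon$ from every source and more than $L^7$ from every crowded source.

**Lemma IV.3.** *There is $c>0$ such that, with probability $1-o(1)$, the scene $X$ is regular and*

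$$\dim T(X)\ge qK-K/L,\qquad \operatorname{dist}(\mathbf a(\omega),T(X))\ge c\ \text{ for every remote }\omega. \tag{7}$$

A regular scene satisfying (7) will be called *good*.

*Proof:* *Regularity.* Some cell is overfull with probability at most $N(K/N)^L$. The sum in (5) has expectation $O(K^2/N)$.

Given directions with no overfull cell, $A^*A$ is a sum of independent positive semidefinite matrices of norm at most one. Its mean has entries $O(1/(1+|\omega_k-\omega_l|))$, and hence norm $O(L^2)$. The matrix Chernoff bound [16] gives $\mathrm P(\|A\|^2>L^4)\le K(C/L^2)^{L^4}$.

*Rank.* Split the antennas into two groups of sizes $M_1$ and $M_2$, both proportional to $M$, with $2M_1-qK\ge cM$. Let $J_1$ consist of the rows of $J$ from the first group, and put

$$\Gamma=(J_1^TJ_1+L^{-4}\mathbf I)^{-1}.$$

Fix $k$. Let $J_{1,k}$ be the block of columns of source $k$, and let $P$ project onto the orthogonal complement of all other columns of $J_1$. For a unit vector $h$, let $D_h$ be the diagonal matrix with entries $\ell_{t_m}(h)$. Then

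$$\operatorname{tr}(D_h^TPD_h)=\sum_m|\ell_{t_m}(h)|^2\pi_m,$$

where $0\le\pi_m\le2$ and $\sum\pi_m=\operatorname{tr}P\ge cM$. For small $c'$, the set $\{t\in[0,1]:|\ell_t(h)|<c'\}$ is an interval of length $O(c')$, uniformly in $h$. By the Glivenko–Cantelli theorem it contains $O(c')M+o(M)$ antennas. The trace is therefore at least $cM$.

Apply Lemma IV.2(b) to the first group, with $Q=D_h^TPD_h$ and $h$ in a sufficiently fine finite net. Unless $\omega_k$ lies in $CM$ cells determined by the array and the other sources, we obtain $\|PJ_{1,k}h\|\ge c$ for all unit $h$.

By the Schur complement formula, the $k$th diagonal block of $\Gamma$ then has norm at most $C$. In any case its norm is at most $L^4$. The expected number of exceptions is $O(K/R)$. Thus, with probability $1-o(1)$,

$$\operatorname{tr}\Gamma\le CK. \tag{8}$$

Since $J^TJ\succeq J_1^TJ_1$, at most $CK/L^2$ singular values of $J$ are below $1/L$. This proves the first part of (7).

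*Distance.* Condition on $X$ and on the first group. Assume (8), the cell bound and the first inequality of (5). The $(k,l)$ block of $\Omega=\int_0^1\Phi^T\Phi\,dt$ is $O(1/(1+|\omega_k-\omega_l|))$. Hence $\|\Omega\|\le CL^2$. Separating diagonal and off-diagonal blocks gives

$$\operatorname{tr}(\Gamma\Omega)\le C\operatorname{tr}\Gamma+CL^4KR^{-1/4}\le CK.$$

Fix a remote $\omega$. At most one source $\omega_*$ lies within $L^7$ of it. If there is none, put $w(t)=e(t\omega)$. Otherwise, take the component of $e(t\omega)$ in $L^2[0,1]$ orthogonal to $e(t\omega_*)$ and $te(t\omega_*)$, and divide it by its squared norm to obtain $w$. That norm is bounded below for $|\omega-\omega_*|\ge\varepsilon$, by linear independence, continuity and the Riemann–Lebesgue lemma. In both cases $|w|\le C$ and $\int\bar w(t)e(t\omega)\,dt=1$.

Summing over the second group, define

$$\zeta=M_2^{-1}\sum_m\Phi(t_m)^Tw(t_m).$$

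The block of $\mathbb E\zeta$ belonging to $\omega_*$ vanishes. Every other block is $O(|\omega_k-\omega|^{-1}+|\omega_k-\omega_*|^{-1})$, and these distances exceed $L^7$. The cell bound gives $\|\mathbb E\zeta\|\le CL^{-3}$.

Let $\mathbf a_1$ be the restriction of $\mathbf a(\omega)$ to the first group. Let $x_1$ minimize $\|J_1x-\mathbf a_1\|^2+L^{-4}\|x\|^2$, so that $\|x_1\|\le L^2$. Lemma IV.1 with $u=L^2$ gives, except with probability $3e^{-L^2}$,

$$M_2^{-1}\sum_m\langle w(t_m),e(t_m\omega)\rangle=1+o(1),\qquad \langle\zeta,x_1\rangle=o(1),\qquad \|\Gamma^{1/2}\zeta\|\le C. \tag{9}$$

Indeed, in all three sums $U=O(L^2/\sqrt M)$ and $V=O(L^6/M)$. In the first two $\mu=o(1)$, and in the third $\mu^2\le C\operatorname{tr}(\Gamma\Omega)/M\le C$.

The projection of $\mathbf a(\omega)$ onto $T(X)$ is $Jx$ for some $x$ with $\|x\|\le L$. Put $d=\|\mathbf a(\omega)-Jx\|$. Completing the square in the definition of $x_1$ gives $\|\Gamma^{-1/2}(x-x_1)\|\le d+1/L$. Therefore

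$$Cd\ge M_2^{-1}\sum_m\langle w(t_m),e(t_m\omega)-\Phi(t_m)x\rangle\ge1-o(1)-C(d+1/L),$$

and so $d\ge c$. A union bound over a $1/N$-net of the remote directions completes the proof. ■

From now on we fix an array that satisfies Lemma IV.2 and for which $X$ is good with conditional probability $1-o(1)$. Such arrays have probability $1-o(1)$, and all estimates below are uniform over them.

A *partition of mesh $r$* divides the amplitude range, the phase range and, when $q=3$, each cell into equal intervals of length between $r/2$ and $r$. It divides the parameter space of one source into *boxes*, and the space of scenes into *product boxes*. Conditionally on a product box, the density of $X$ is at most $C^K$ times the uniform density.

**Lemma IV.4.** *Let $0<\xi\le\rho$, and let $G$ be a smooth map on a convex subset of $\mathbb R^d$ of diameter at most $\rho\sqrt M$. Suppose $\|DG-H\|\le L^{-5}/2$ throughout, where the fixed matrix $H$ has at least $n$ singular values that are at least $L^{-5}$. Then $\{\|G\|\le3\xi\sqrt M\}$ is covered by $(C\rho/\xi)^{d-n}$ balls of radius $CL^5\xi\sqrt M$.*

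*Proof:* Let $\Delta$ be the difference of two points of the set. Write $\Delta=\Delta_1+\Delta_2$, where $\Delta_1$ lies in the span of the top $n$ right singular vectors of $H$ and $\Delta_2$ is orthogonal to that span. Then

$$L^{-5}\|\Delta_1\|\le\|H\Delta\|\le6\xi\sqrt M+L^{-5}\|\Delta\|/2.$$

Hence $\|\Delta\|\le12L^5\xi\sqrt M+2\|\Delta_2\|$. It remains to cover the projection onto the last $d-n$ singular vectors by sets of diameter $\xi\sqrt M$. ■

**Lemma IV.5.** *Fix a vector $y$, a set $\mathcal L$ of at most $MN^{o(1)}$ cells, $\varepsilon'\in(0,1)$, and $N^{-C}\le\xi\le1$. Consider the event that $X$ is good, $\|F(X)-y\|\le3\xi\sqrt M$, and at least $(1-\varepsilon')K$ sources lie in $\mathcal L$. Its probability is at most*

$$R^{-(1-\varepsilon')K+o(K)}\,\xi^{qK}.$$

*Proof:* The condition on cells has probability at most $2^K(|\mathcal L|/N)^{(1-\varepsilon')K}$. Use mesh $L^{-8}$, and consider a product box containing a good scene $X^0$. By (6) and (7), Lemma IV.4 applies with $G=F-y$, $H=J(X^0)$, $\rho=1$ and $d-n\le K/L$. It gives $e^{O(K)}$ balls, each of volume at most $(CL^5\xi)^{qK}$. The conditional probability in this box is thus at most $L^{O(K)}\xi^{qK}$. ■

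We now construct the short list. Fix $\beta_1\in(0,\beta)$ with $\kappa(1+q\beta_1/2)<\beta_1$. For $s\ge0$, consider the auxiliary observation

$$Y=\sqrt2\,e^{s/2}F(X)+Z,\qquad Z\sim\mathcal N(0,\mathbf I_{2M}).$$

Let $f$ be its density, and define

$$\hat Z(y)=-\nabla\log f(y),\qquad Q(y)=D\hat Z(y).$$

Differentiation under the integral gives $\hat Z(Y)=\mathbb E[Z|Y]$ and $Q=\mathbf I-\Sigma$, where $\Sigma(Y)=\operatorname{Cov}(Z|Y)$.

**Lemma IV.6.** *There is $s\in[c\log R,\beta_1\log R]$ with the following property. For each fixed $\varepsilon'\in(0,1)$ there is a set of cells $\mathcal L(Y)$ that, with probability at least $c$, has size at most $MN^{o(1)}$ and contains at least $(1-\varepsilon')K$ sources.*

*Proof:* *Choice of $s$.* Write $I(s)=I(X;Y)$. The I-MMSE identity [17] and its derivative [18] read

$$I'(s)=M-\tfrac12\mathbb E\operatorname{tr}Q,\qquad \frac d{ds}\mathbb E\operatorname{tr}\Sigma=\mathbb E\operatorname{tr}\Sigma-\mathbb E\|\Sigma\|_F^2. \tag{10}$$

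Moreover, $0\le\mathbb E\operatorname{tr}\Sigma\le2M$.

Put $S=\beta_1\log R$. The multiset of boxes of mesh $e^{-S/2}$ occupied by $X$ has entropy at most $K(\log R+qS/2+C)$. Given this multiset, $F(X)$ is distributed as a sum of independent terms with total variance at most $CKe^{-S}$. The remaining information is therefore at most $CK$. By the choice of $\beta_1$, we obtain $I(S)\le(1-c)MS$.

Integrating (10) now gives

$$\int_0^S\mathbb E\operatorname{tr}Q\,ds\ge cMS,\qquad \int_0^S\mathbb E\|\Sigma\|_F^2\,ds\le2M(S+1).$$

Since $\operatorname{tr}Q\le2M$, some $s\in[cS,S]$ satisfies both $\mathbb E\operatorname{tr}Q\ge cM$ and $\mathbb E\|Q\|_F^2\le CM$. Fix this $s$. For some $c_1>0$, the event

$$\mathcal A=\{\operatorname{tr}Q(Y)\ge2c_1M\}$$

has probability at least $c_1$.

*The list.* Let $\Lambda$ be a large constant. Call $\omega$ *exceptional at $y$* if

$$\|Q(y)\|_F^2\le L^{16}M\quad\text{and}\quad\big|\langle\mathbf a(\omega),Q(y)\mathbf a(\omega)\rangle-\operatorname{tr}Q(y)/(2M)\big|>1/L.$$

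By Lemma IV.2(b), for every $y$ at most $CL^{19}M$ multiples of $1/L$ are exceptional.

*Flag* a multiple $\omega$ of $1/L$ if it is exceptional at $Y+\delta\mathbf a(\omega)$ for a set of $\delta\in[0,\Lambda]$ of measure at least $L^{-16}$. Let $\mathcal L(Y)$ consist of the cells that contain flagged points.

Let $v$ be a unit vector depending only on $X$. For $h\ge0$ and $0\le\delta\le\Lambda$, a Gaussian change of variables gives

$$\mathbb E\big[h(X,Y+\delta v)\,1_{\{|\langle v,Z\rangle|\le u\}}\big]\le e^{\Lambda u+\Lambda^2}\,\mathbb Eh(X,Y). \tag{11}$$

Taking $u=L^{2/3}$ and applying Markov's inequality in $\delta$, we find

$$\mathrm P(\omega\text{ is flagged})\le N^{o(1)}\big(\mathrm P(\omega\text{ is exceptional at }Y)+N^{-2}\big).$$

Summing over $\omega$ shows that $|\mathcal L(Y)|\le MN^{o(1)}$ with probability $1-o(1)$.

*True sources are flagged.* Put $\bar\omega_k=\lfloor L\omega_k\rfloor/L$, $v_k=\mathbf a(\bar\omega_k)$, and

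$$W(\delta)=\langle v_1,\hat Z(Y+\delta v_1)\rangle,\qquad W'(\delta)=\langle v_1,Q(Y+\delta v_1)v_1\rangle.$$

We first bound $W$ at the endpoints. Let $\Xi=\sup_{\|x\|=1}\sum_k|\langle v_k,x\rangle|$. Lemma IV.2(c), symmetrization and the contraction principle [19] give

$$\mathbb E\Xi\le CK/\sqrt M+4\sqrt K\le C\sqrt K.$$

By exchangeability and $\mathbb E\|\hat Z(Y)\|^2\le2M$,

$$\mathbb E|W(0)|^{1/2}\le\mathbb E\big(\Xi\|\hat Z(Y)\|/K\big)^{1/2}\le C.$$

The shift of $Y$ by $\Lambda v_1$ can be produced by adding $\Lambda e^{-s/2}/\sqrt2$ to $\theta_1$ and a vector of norm $O(\Lambda/L)$ to $Z$. Translation is continuous in $L^1$. Hence the laws of $(\omega_1,Y+\Lambda v_1)$ and $(\omega_1,Y)$ differ by $o(1)$ in total variation. It follows that

$$\mathrm P\big(|W(\Lambda)-W(0)|>2\sqrt\Lambda\big)\le C\Lambda^{-1/4}+o(1), \tag{12}$$

with $C$ independent of $\Lambda$.

We next control $W'$. For regular $X$, the matrix $[v_1,\dots,v_K]$ has norm $O(L^2)$. Restricting expectations to regular scenes and using exchangeability, we get

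$$\mathbb E\langle v_1,Qv_1\rangle^2\le CL^8\,\mathbb E\|Q\|_F^2/K\le CL^8,$$

$$\mathbb E|\langle v_1,\nabla\operatorname{tr}Q\rangle|\le CL^2K^{-1/2}\,\mathbb E\|\nabla\operatorname{tr}Q\|\le CL^2M^{3/4}.$$

For the last inequality, the derivative of a posterior covariance is, up to sign, a third central moment. Thus

$$\|\nabla\operatorname{tr}Q\|^2\le\|\Sigma\|\;\mathbb E\big[\|Z-\hat Z\|^4\,\big|\,Y\big].$$

The two factors have expectations $O(\sqrt M)$ and $O(M^2)$, and Cauchy–Schwarz applies. We also have $\mathrm P(\|Q\|_F^2>L^{16}M)\le CL^{-16}$.

Taking $u=\sqrt{\log L}$ in (11) shows that $\int_0^\Lambda h(X,Y+\delta v_1)\,d\delta\le L^2\,\mathbb Eh(X,Y)$ with probability $1-o(1)$. Therefore, with probability $1-o(1)$, the following hold along the segment $Y+\delta v_1$, $0\le\delta\le\Lambda$:

- $\int_0^\Lambda W'(\delta)^2\,d\delta\le CL^{10}$;
- $\operatorname{tr}Q$ varies by $o(M)$;
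- $\|Q\|_F^2\le L^{16}M$ outside a set of measure $CL^{-14}$.

Suppose in addition that $\mathcal A$ holds and that $\bar\omega_1$ is not flagged. Then $W'\ge c_1-o(1)$ outside a set of measure $CL^{-14}$. By Cauchy–Schwarz, the integral of $|W'|$ over that set is $o(1)$. Hence

$$W(\Lambda)-W(0)\ge c_1\Lambda-o(1).$$

For large $\Lambda$, (12) now gives $\mathrm P(\mathcal A,\ \omega_1\notin\mathcal L)\le C\Lambda^{-1/4}+o(1)$. By exchangeability and Markov's inequality, we can choose $\Lambda$ so that, with probability at least $c_1/2$, the event $\mathcal A$ holds and at most $\varepsilon'K$ sources are missed. ■

Keep this value of $s$, put $\eta_1=e^{-s/2}$, and use from now on the partition of mesh $\eta_1L^{-3}$. A *neighbor* of $X$ is a multiset of $K$ boxes that is occupied by some regular scene $X'$ with $\|F(X')-F(X)\|\le2\eta_1\sqrt M$. By (6), $F$ varies by at most $\eta_1\sqrt M$ on any product box containing a regular scene.

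**Lemma IV.7.** *For each fixed $\varepsilon'\in(0,1)$, with probability $1-o(1)$ the scene $X$ has at most $R^{2\varepsilon'K}$ neighbors.*

*Proof:* Let $\mathcal E$ be the event that Lemma IV.6 succeeds, $X$ is good, and $\|Z\|^2\le4M$. Then $\mathrm P(\mathcal E)\ge c$. By Lemma IV.5, for each value of $Y$ the scenes compatible with $\mathcal E$ have prior probability at most

$$p_0=R^{-(1-\varepsilon')K+o(K)}\eta_1^{qK}.$$

The Gaussian density is at most one, and $\{f>Np_0\}$ has volume at most $1/(Np_0)$. Hence $\mathrm P(\mathcal E,\ f(Y)>Np_0)\le1/N$, and

$$\mathrm P(f(Y)\le Np_0)\ge c. \tag{13}$$

We claim that $\operatorname{Var}\log f(Y)\le CML^2$. Remove source $k$ to obtain an observation $Y_-$ with density $f_-$, and put $D=\log f(Y)-\log f_-(Y_-)$. Since $\mathbb Ee^D=1$, we have $\mathbb E\max(D,0)^2\le2$.

For the other direction, $\nabla^2\log f_-\succeq-\mathbf I$. In the integral defining $f(Y)$, restrict source $k$ to parameters within $\eta_1/N$ of $X_k$. This set has probability at least $N^{-C}$, so

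$$D\ge-CL-C\|\nabla\log f_-(Y_-)\|/N.$$

Thus $\mathbb ED^2\le CL^2$. The Efron–Stein inequality for the sources and the Gaussian Poincaré inequality for $Z$ [19] now give

$$\operatorname{Var}\log f(Y)\le CKL^2+\mathbb E\|\hat Z(Y)\|^2\le CML^2.$$

Together with (13), Chebyshev's inequality shows that $f(Y)\le e^Mp_0$ with probability $1-o(1)$.

Each neighbor has at least $K!/L^K$ distinct orderings. Its prior probability is therefore at least $R^{-K-o(K)}\eta_1^{qK}$. Every scene in it has image within $3\eta_1\sqrt M$ of $F(X)$. When $\|Z\|^2\le4M$, the neighbor contributes at least $e^{-CM}$ times its prior probability to $f(Y)$. So there are at most $R^{\varepsilon'K+o(K)}$ neighbors. ■

*Proof of Theorem IV.1:* Call $X$ *ambiguous* if some regular $X'$ that is not close to $X$ satisfies $\|F(X)-F(X')\|\le3\eta\sqrt M$. With probability $1-o(1)$, the true scene is regular and $\|\mathbf z\|^2\le2M$. It is therefore enough to show that $X$ is ambiguous with probability $o(1)$.

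Let $\varepsilon'>0$ be chosen below. With probability $1-o(1)$, the product box $\mathcal B$ of $X$ contains a good scene with at most $R^{2\varepsilon'K}$ neighbors. Fix such a box and such a scene $X^0$.

Since $\eta=o(\eta_1)$, any $X'$ witnessing the ambiguity of a point of $\mathcal B$ belongs to a neighbor of $X^0$. For each neighbor, fix an ordering, which gives a product box $\mathcal B'$, and a regular scene $X^1\in\mathcal B'$.

Suppose first that fewer than $\varepsilon K$ uncrowded sources of $X^1$ are remote from $X^0$. By regularity, only $o(K)$ sources of $X^1$ are crowded or lie within $L^7$ of a crowded source of $X^0$. Each remaining source lies within $\varepsilon$ of a source of $X^0$, and distinct sources have distinct partners. Every scene in $\mathcal B'$ is then close to every scene in $\mathcal B$, so this neighbor causes no ambiguity.

Otherwise, take the steering vectors of $\lceil\varepsilon K\rceil$ such remote sources as the columns of a real matrix $B$. Let $P$ project onto $T(X^0)^\perp$. By (7) and Lemma IV.2(a),

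$$\|PB\|_F^2\ge cK,\qquad \|B^TPB\|_F^2\le\|B^TB\|_F^2\le CK.$$

By Cauchy–Schwarz, $PB$ has at least $2\delta K$ singular values above a positive constant. Here $\delta>0$ does not depend on $\varepsilon'$. The matrix $B$ equals $J(X^1)$ times a matrix of bounded norm. Hence $PJ(X^1)$ has at least $2\delta K$ singular values that are at least $1/L$.

Let $x$ and $x'$ lie in the right singular subspaces of $J(X^0)$ and $PJ(X^1)$, respectively, that belong to singular values at least $1/L$. Put $b=\|J(X^0)x-J(X^1)x'\|$. Applying $P$ gives $\|x'\|\le Lb$, and (6) then gives $\|x\|\le CL^4b$. Therefore

$$H=[J(X^0),\,-J(X^1)]$$

has at least $(q+\delta)K$ singular values that are at least $L^{-5}$.

Apply Lemma IV.4 on $\mathcal B\times\mathcal B'$ with $G=F(X)-F(X')$, $\rho=\eta_1$ and $\xi=\eta$. Project the resulting balls onto $\mathcal B$. The conditional probability that $X$ has a partner in $\mathcal B'$ is at most

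$$C^K\Big(\frac{\eta_1}{\eta}\Big)^{(q-\delta)K}\Big(\frac{L^5\eta}{\eta_1L^{-3}}\Big)^{qK}\le R^{-\delta(\beta-\beta_1)K/2+o(K)}.$$

Choose $\varepsilon'<\delta(\beta-\beta_1)/4$. The sum over all neighbors then tends to zero, uniformly in $\mathcal B$. ■

*Proof of Lemma III.2:* Consider the event that the array has the properties fixed above, $X$ is good and not ambiguous, and $\|\mathbf y-F(X)\|\le\eta\sqrt{2M}$. It has probability $1-o(1)$.

For fixed $(\mathbf y,\mathbf t)$, any two scenes compatible with this event are close. So there is a single set of at most $3K$ cells that contains all but $2\varepsilon K$ sources of each of them. By Lemma IV.5, their total prior probability is at most $R^{-(1-2\varepsilon)K+o(K)}\eta^{qK}$. Lemma III.1 gives

$$I_K\ge(1-o(1))K(1-2\varepsilon+q\beta/2)\log R.$$

Since $\varepsilon$ is arbitrary, the lemma follows. ■

The table lists the critical number of antennas per source given by Theorems III.1 and IV.1.

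| Regime | Off the grid | On the grid |
|---|---|---|
| $\gamma=(N/M)^{\beta+o(1)}$ | $3/2+1/\beta$ | $1+1/\beta$ |
| Constant $\sigma$, $K=N^\nu$ | $1/\nu+1/2$ | $1/\nu$ |
| Limit $\beta\to\infty$ | $3/2$ | $1$ |

## V. Conclusion

For random scenes in the regime (3), the necessary and sufficient numbers of antennas in a random linear array agree to leading order. With more antennas than the threshold, almost every source is located well within a beamwidth. With fewer, almost none is. The proof uses the density of the amplitudes and does not cover discrete amplitude laws. It also leaves open the recovery of every source and the existence of an efficient estimator at the threshold.
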